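# Aggregating Data for Nearly Lossless Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Learning from Label Proportions (LLP), $n$ instances are split into $m$ bags of size $k$, and the learner sees only the mean label of each bag. For linear regression with the bag-level loss, bags chosen without the labels can multiply the error by $k$, while bags sorted by label bias the estimator. We ask how well an aggregator that sees the labels can do, and show that it can remove the dependence on $k$. For every dataset with $d$ features, including an intercept, and every $m\ge Cd$, some bagging has excess loss at most a constant times the sum of the $d$ largest squared residuals. This bagging can be found in randomized polynomial time, and the bound is tight for every $k\ge2$. For Gaussian noise, even $k$ and $\log^2n\ll d\ll n$, the best bagging attains the error of fully supervised least squares up to a factor $1+o(1)$. We also show that the optimal condition number of the bag centroids of whitened data is $1+\Theta(\sqrt{d/m})$ in the worst case.

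## 1 Introduction

In supervised regression the learner receives a label for each instance. In LLP, an *aggregator* first partitions the instances into *bags*, and releases the feature vectors together with the mean label of each bag. The learner commonly minimizes the *bag-level loss*, which compares this mean with the mean prediction on the bag. Large bags are attractive when individual labels are sensitive, but they leave the learner with few observations.

Agarwal, Makhija, Saket and Raghuveer [1] asked how the aggregator should form the bags. They distinguished *label-agnostic* bagging, which uses only the features, from *label-dependent* bagging. For LLP they bounded the error in terms of the condition number of the bag centroids. Since this objective contains no labels, they concluded that both kinds of bagging have the same utility. In their experiments, clustering by label was even worse than random bagging.

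Their bound, however, is for a bagging that is fixed before the noise is drawn. An aggregator that sees the labels can try to make the noise cancel inside each bag. This suggests the question of this paper: *can every dataset be bagged so that regression on the bag means is as good as regression on the individual labels?*

There are two obstacles. Cancelling the residuals may also cancel features, for example those that are nonlinear functions of the residual. Moreover, each of the $m$ bags retains a rounding error, and these errors may line up with a feature. We overcome both, with no assumption on how the data were generated.

**Outline.** Section 1.2 gives the setting and the results. Section 2 solves the condition number problem, uses the solution to construct the label-dependent bagging, and proves matching lower bounds. Appendix A treats the statistical models and the running time.

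### 1.1 Related Work

Javanmard et al. [2] computed the risk of the bag-level loss for Gaussian features and random bags. Busa-Fekete et al. [3] obtained nearly optimal sample complexity for random bags, which grows with the bag size. PriorBoost [4] clusters by predicted labels, for the instance-level loss. In statistical disclosure control, Schmid and Schneeweiss [5] showed that grouping by the response biases least squares, and corrected the estimator. We keep the estimator and change the groups. For the condition number on whitened data, [1] gave the bound $O(k^2)$, with a probability that depends on the norms of the instances.

Spectral sparsifiers [6] and regression coresets [7] compress data by selecting and reweighting rows. CountSketch [8] and its learned variants [9] add up rows using signs and buckets of unequal size. A bagging has none of these freedoms. The closest question to ours concerns unweighted *selection* of rows. There, the worst-case excess loss does not decay without a bound on leverage, and with such a bound labels help only by a constant factor; see Borodow [10] and the references there. For bagging we need no leverage bound, and labels can help by a factor of order $k$.

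Our main tools are interlacing families of permutations [11] and the Kadison–Singer theorem [12] in the form of [13].

### 1.2 Our Results

Let $X\in\mathbb R^{n\times d}$ have rank $d\ge2$, and let $y\in\mathbb R^n$. We assume that the model has an intercept, that is, $\mathbf 1$ lies in the column space of $X$. Let $n=mk$. A *bagging* $B$ is a partition of the instances into $m$ bags of size $k$, and $A\in\{0,1\}^{m\times n}$ is its incidence matrix. Let $\hat\theta$ be the least squares estimator on the individual labels, with residual $r=y-X\hat\theta$. We write $\mathrm{top}_d(r)$ for the sum of the $d$ largest values of $r_i^2$. Throughout, $C$ is a sufficiently large absolute constant.

#### 1.2.1 LLP, Bag-level loss

**Definition 1 (Excess loss).** The bag-level estimator is $\hat\theta_B=\arg\min_\theta\|A(y-X\theta)\|^2$. Its excess loss is
$$\mathcal E(B)=\|y-X\hat\theta_B\|^2-\|r\|^2=\|X(\hat\theta_B-\hat\theta)\|^2 .$$
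If the minimizer is not unique, all errors are taken to be infinite.

**Theorem 1.** *If $m\ge Cd$, then for every $X$ and $y$ there is a bagging with*
$$\mathcal E(B)\le C\min\Big\{\mathrm{top}_d(r),\ \frac dm\|r\|^2\Big\}.$$
*It can be found in expected polynomial time in the real-arithmetic model.*

The first term is the main result: bagging costs no more than a constant times the loss on the $d$ worst-fitted instances, whatever the bag size. In particular $O(d)$ bags suffice, and $d$ bags are necessary to identify $\theta$. Neither term can be improved.

For the statistical results, let $y=X\theta^*+\gamma$, where the $\gamma_i$ are independent with mean zero, and put
$$\mathrm{Risk}=\tfrac1n\,\mathbb E\|X(\hat\theta_B-\theta^*)\|^2 .$$
When $X^TX=nI$, this is the error $\mathbb E\|\hat\theta_B-\theta^*\|^2$ studied in [1].

**Theorem 2.** *For all $k\ge2$ and $m\ge d\ge2$ there is a matrix $X$ with the following properties.*

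*(a) For some $y\in\{0,1\}^n$ with $r\ne0$, every bagging has $\mathcal E(B)\ge\frac1{200}\max\{\mathrm{top}_d(r),\frac dm\|r\|^2\}$.*

*(b) If the noise has variance $\sigma^2$, every label-agnostic bagging has $\mathrm{Risk}\ge k\sigma^2(d-1)/n$.*

#### 1.2.2 Random noise

**Corollary 3.** *If $|\gamma_i|\le b$, the bagging of Theorem 1 has $\mathrm{Risk}=O(b^2d/n)$. If $\gamma_i\sim\mathcal N(0,\sigma^2)$, it has $\mathrm{Risk}=O(\min\{k,\log(n/d)\}\,\sigma^2d/n)$.*

For Gaussian noise, the model of [1], symmetry gives the sharp constant.

**Theorem 4.** *Let $\gamma_i\sim\mathcal N(0,\sigma^2)$. Consider any sequence of matrices $X$ with $k$ even, $m\ge Cd$, $d/n\to0$ and $d/\log^2n\to\infty$. The bagging that minimizes $\mathcal E$ has*
$$\mathrm{Risk}=(1+o(1))\,\sigma^2d/n .$$

Here $\sigma^2d/n$ is the minimax risk with all $n$ labels. Together with Theorem 2(b), this shows that label-dependent bagging can beat every label-agnostic bagging by a factor $(1-o(1))k$.

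#### 1.2.3 Condition number

For a matrix $W$ with rows $w_i$ and mean row $\bar w$, define the *scatter* $\Gamma(W)=\sum_i(w_i-\bar w)(w_i-\bar w)^T$. Write $P\approx_\delta Q$ if $(1-\delta)Q\preceq P\preceq(1+\delta)Q$.

**Theorem 5.** *If $m\ge Cd$, every $W\in\mathbb R^{n\times d}$ has a bagging with $\Gamma(AW)\approx_\delta\Gamma(W)$, where $\delta=O(\sqrt{d/m})$. Conversely, for all $k\ge2$ and $m\ge d\ge2$ there is a $W$ with $\Gamma(W)=I$ for which $\Gamma(AW)$ always has condition number at least $1+\frac17\sqrt{d/m}$.*

For centred and whitened data, this determines the worst-case optimum of the objective of [1].

#### 1.2.4 Privacy

The bagging of Theorem 1 is not itself private. Since it works for arbitrary labels, however, it can be run on labels that have already been randomized.

**Corollary 6.** *Suppose that $m\ge Cd$ and that the labels lie in $[-R,R]$. One can release a bagging and bag-labels with $(\epsilon,0)$ label differential privacy and $\mathrm{Risk}=O(R^2\coth^2(\epsilon/2)\,d/n)$.*

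## 2 Utility analysis

All implied constants are absolute. We put $\omega=\sqrt{d/m}$, which is small in all upper bounds. Matrix norms are operator norms unless marked otherwise. We write $W_S$ for the rows of $W$ in $S$, and $\rho(S)=\sum_{i\in S}\rho_i$. A matrix is *centred* if its columns sum to zero.

For a partition of the $N$ rows of $W$ into $g$ nonempty sets,
$$\Gamma(W)=\sum_j\Gamma(W_{S_j})+\sum_j|S_j|(\bar w_{S_j}-\bar w)(\bar w_{S_j}-\bar w)^T. \tag{1}$$
We call the last sum the *between term*. For a uniformly random partition with given sizes, its expectation is $\frac{g-1}{N-1}\Gamma(W)$. We also use
$$P\approx_\delta Q\ \Longrightarrow\ |x^T(P-Q)z|\le\delta\sqrt{x^TQx\cdot z^TQz}. \tag{2}$$

Let the columns of $U$ be an orthonormal basis of $\mathrm{col}(X)\cap\mathbf 1^\perp$, and let $Z=AU$. Then $Z$ is centred and $A\mathbf 1=k\mathbf 1$. So for any $\theta_0$, with $\rho=y-X\theta_0$,
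$$X(\hat\theta_B-\theta_0)=\bar\rho\,\mathbf 1+U(Z^TZ)^{-1}Z^TA\rho,\qquad\text{and hence}\qquad\mathcal E(B)=\|(Z^TZ)^{-1}Z^TAr\|^2. \tag{3}$$

### 2.1 Condition number

We use the following result of Marcus, Spielman and Srivastava [11, Theorems 2.7, 3.4 and 4.1]. Let $M_1,M_2$ be symmetric $N\times N$ matrices with $M_j\mathbf 1=a_j\mathbf 1$. Suppose that $t_j$ exceeds all eigenvalues $\lambda$ of $M_j$ on $\mathbf 1^\perp$, and that the average of $1/(t_j-\lambda)$ over them is at most $w$. Then some permutation matrix $\Pi$ satisfies
$$\lambda_{\max}(M_1+\Pi M_2\Pi^T)\le\max\{a_1+a_2,\ t_1+t_2-1/w\}.$$
This bound is one-sided. We obtain two-sided control by applying it to a cross term.

**Lemma 7 (Gluing).** *Let $Y,Y'$ be $N\times D$ matrices, with $N\ge2$.*

*(a) If both are centred, with norm at most $1$ and squared Frobenius norm at most $f$, then $\|Y^T\Pi Y'\|\le3\sqrt{f/N}$ for some $\Pi$.*

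*(b) In general, $\Gamma(Y+\Pi Y')\approx_{3\sqrt{D/N}}\Gamma(Y)+\Gamma(Y')$ for some $\Pi$.*

*Proof.* (a) For small $\delta>0$, let $\Sigma=(1-\delta)YY^T+\delta I$ and $\alpha=\delta+f/(N-1)$. Take $M_1=-4\alpha\Sigma^{-1}$ and $M_2=Y'Y'^T$, so that $a_1+a_2<0$. On $\mathbf 1^\perp$, the eigenvalues $c$ of $\Sigma$ lie in $(0,1]$ and the eigenvalues $\lambda$ of $M_2$ lie in $[0,1]$. Both have average at most $\alpha$. With $t_1=-2\alpha$ and $t_2=2+2\alpha$,
$$0<\frac1{t_1+4\alpha/c}\le\frac c{2\alpha},\qquad0<\frac1{t_2-\lambda}\le\frac{1+\lambda}{t_2}.$$
We may therefore take $w=1/2$, and obtain $\Pi Y'Y'^T\Pi^T\preceq4\alpha\Sigma^{-1}$. It follows that
$$(1-\delta)\|Y^T\Pi Y'\|^2\le\|\Sigma^{1/2}\Pi Y'\|^2\le4\alpha .$$
For small $\delta$ this proves (a).

(b) Centre $Y$ and $Y'$, and apply (a) to orthonormal bases of their column spaces. Then $2|\langle Yx,\Pi Y'x\rangle|\le3\sqrt{D/N}\,(\|Yx\|^2+\|Y'x\|^2)$ for all $x$. ∎

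When the rows of $Y$ and $Y'$ are sums over disjoint groups of instances, $\Pi$ tells us which groups to merge. We call this *gluing*.

*Proof (of the upper bound in Theorem 5).* After restricting to the range of $\Gamma(W)$ and changing coordinates, we may assume $\Gamma(W)=I$. Let $k_t=\lfloor k/2^t\rfloor$. At stage $t$ we hold a pile of $mk_t$ groups of size $2^t$, and $m$ partial bags of size $k\bmod2^t$. Let $W_t$ and $Y_t$ be their matrices of sums, and let $G_t=\Gamma(W_t)+\Gamma(Y_t)$. Thus $G_0=I$. While $k_t\ge1$, we maintain
$$G_t\preceq2I,\qquad\operatorname{tr}\Gamma(Y_t)\le36d/k_t .$$

Split the pile at random into $S_0$, of size $m(k_t\bmod2)$, and $S_1,S_2$, each of size $mk_{t+1}$. Empty sets are ignored. By Markov's inequality, with probability at least $1/3$ the between term has trace $O(d/(mk_t))$ and $\operatorname{tr}\Gamma((W_t)_{S_0})\le6d/k_t$. Fix such a split.

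Glue $S_1$ to $S_2$ by Lemma 7(b) to form the new pile. Glue $S_0$ to the partial bags by Lemma 7(a), applied to the centred matrices divided by $\sqrt2$, with $f=18d/k_t$. Together these steps give
$$\|G_{t+1}-G_t\|=O\big(\sqrt{d/(mk_t)}\big).$$
Since $k_{t+1}\le k_t/2$, these errors sum to $O(\omega)$, which preserves the first invariant. The second is preserved because
$$\sqrt{\operatorname{tr}\Gamma(Y_{t+1})}\le(6+\sqrt6)\sqrt{d/k_t}\le6\sqrt{2d/k_t}.$$
When the pile is empty, the partial bags form the required bagging. ∎

Apply this to $W=[U,r]$, whose scatter is $\mathrm{diag}(I,\|r\|^2)$. We get $Z^TZ\succeq I/2$, and (2) gives $\|Z^TAr\|=O(\omega\|r\|)$. By (3),
$$\mathcal E(B)=O\big(\tfrac dm\|r\|^2\big). \tag{4}$$
This is the second bound in Theorem 1.

### 2.2 A balanced bagging approach

We next construct bags whose residual sums are bounded, while keeping a constant fraction of the scatter of the features. We need three rounding lemmas. The first is the standard basic-solution argument.

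**Lemma 8.** *Let $p^1,p^2,p^3\in[0,1]^N$ have integer totals and sum to $\mathbf 1$. Let $\mathcal V$ be a subspace of dimension $D$ that contains $\mathbf 1$. There is a partition $S_1,S_2,S_3$ with $|S_j|=\langle\mathbf 1,p^j\rangle$ such that each $\mathbf 1_{S_j}-p^j$ is the sum of a vector orthogonal to $\mathcal V$ and a vector in $[-1,1]^N$ with at most $3D$ nonzero entries.*

*Proof.* Consider the nonnegative triples that sum to $\mathbf 1$ and have the same projections on $\mathcal V$ as the $p^j$. A vertex of this polytope has at most $N+3D$ positive entries, so at most $3D$ indices are assigned fractionally. Assign these in any way that gives the required sizes. ∎

The second lemma is a selector form of the Kadison–Singer theorem, in the spirit of [14]. We derive it from [13, Corollary 1.6]: any vectors $z_i$ have signs $\xi_i$ with
$$\Big\|\sum_i\xi_iz_iz_i^T\Big\|\le4\Big\|\sum_i\|z_i\|^2z_iz_i^T\Big\|^{1/2}.$$

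**Lemma 9.** *Let $v_1,\dots,v_m$ be finitely supported random vectors with $\|v_l\|^2\le\beta$ and $\sum_l\mathbb Ev_lv_l^T\preceq10I$, where $\beta$ is sufficiently small. There are outcomes with $\|\sum_lv_lv_l^T-\sum_l\mathbb Ev_lv_l^T\|=O(\sqrt\beta)$.*

*Proof.* Approximate each law by the uniform law on a list of $2^J$ outcomes, changing the total second moment by at most $\sqrt\beta$. We halve the lists repeatedly. When they have length $2^j$, let $M_j=2^{-j}\sum vv^T$, summed over all listed vectors.

Pair up each list, and to a pair $(v,v')$ associate the concatenation $z=2^{-j/2}(v,v')$. Then $\|z\|^2\le2^{1-j}\beta$ and $\|\sum zz^T\|\le2\|M_j\|$. Choose signs as above. Keep $v$ if the sign is positive, and $v'$ otherwise. The matrix $M_{j-1}-M_j$ is the difference of the diagonal blocks of $\sum\xi zz^T$, so its norm is at most $16\sqrt{2^{-j}\beta\|M_j\|}$. By induction $\|M_j\|\le20$, and the errors sum to $O(\sqrt\beta)$. ∎

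The third lemma splits a set in half with an almost deterministic residual imbalance, and yet retains every direction. Its rounding step is the cube method of Deville and Tillé [15].

**Lemma 10.** *Let $q$ be even and $\kappa\ge10$. Let $\rho\in[-2,2]^q$ be centred, with $\kappa/2\le\|\rho\|\le2\kappa$. There is a random $\xi\in\{\pm1\}^q$ with $\mathbb E\xi=\rho/(2\kappa)$ that always satisfies*
$$\langle\mathbf 1,\xi\rangle=0,\qquad\big|\langle\rho,\xi\rangle-\|\rho\|^2/(2\kappa)\big|\le8 .$$
*Moreover, $\mathbb E|\langle a,\xi\rangle|\ge\|a\|/17$ and $\mathbb E\langle a,\xi\rangle^2\le4\|a\|^2$ for all $a\perp\mathbf 1$.*

*Proof.* Let $P$ be the projection onto $\{\mathbf 1,\rho\}^\perp$, and let $\zeta$ be a uniform sign vector. Put
$$x=\frac\rho{2\kappa}+\frac18P\zeta\cdot\mathbb 1\big[\,|\langle\rho,\zeta\rangle|\le\|\rho\|^2\big].$$
On the indicated event $\|P\zeta\|_\infty\le4$, so $x\in[-1,1]^q$. The event fails with probability at most $4/\kappa^2$. The second term of $x$ has a symmetric law. Hence, for $a\perp\mathbf 1$, the inequalities of Khintchine and Cauchy–Schwarz give
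$$\mathbb E|\langle a,x\rangle|\ge\max\Big\{\frac{|\langle a,\rho\rangle|}{2\kappa},\ \frac18\Big(\frac1{\sqrt2}-\frac2\kappa\Big)\|Pa\|\Big\}\ge\frac{\|a\|}{17}.$$
Also $\mathbb E\langle a,x\rangle^2\le\|a\|^2$.

We round $x$ by a martingale. While three coordinates lie in $(-1,1)$, take a direction supported on them and orthogonal to $\mathbf 1$ and $\rho$. Move along it, with mean zero, until one of them reaches $\pm1$. The coordinates sum to zero and $q$ is even, so at the end either none is fractional, or exactly two are and they are opposite. In the latter case, round them by one more mean-zero step that keeps their sum. This changes the inner product with $\rho$ by at most $8$.

Jensen's inequality preserves the lower bound. Every step moves at most three coordinates, and each coordinate accumulates variance at most $1$. So the rounding adds at most $3\|a\|^2$ to the second moment. ∎

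**Proposition 11.** *There are absolute constants $L\ge1$ and $C_1$ with the following property. Let $q$ be even and $m\ge C_1d$. Let $V$ have $m(q+1)$ rows, at most $d$ columns and $\|V\|\le1$, and let at most $d$ rows be marked. Let $\rho\in[-1,1]^{m(q+1)}$, and suppose that*
$$\|V^T\mathbf 1\|^2\le\omega m,\qquad\|V^T\rho\|^2\le m,\qquad|\langle\mathbf 1,\rho\rangle|\le m,\qquad\|\rho\|^2\ge C_1m .$$
*Then there is a bagging into $m$ bags such that the marked rows are in distinct bags, the entries of $A\rho$ are within $L$ of their mean, and*
$$\Gamma(AV)\succeq c_0\big(V^TV-\tfrac12I\big),\qquad c_0=1/1600 .$$

*Proof.* **Heavy rows.** At most $d/\omega+d\le2\omega m$ rows are marked or have $\|v_i\|^2>\omega$. Their sum has norm at most $\sqrt{2\omega m}$. Extend them to a set $S$ of $m$ rows by Lemma 8, with constant weights on the other rows and with $\mathcal V$ spanned by $\mathbf 1$ and the columns of $V$. Let $T$ be the complement of $S$. Both $V^T\mathbf 1_S$ and $V^T\mathbf 1_T$ have norm $O(\sqrt{\omega m})$, so
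$$\Gamma(V_S)+\Gamma(V_T)\succeq V^TV-O(\omega)I. \tag{5}$$
Put $\kappa^2=\|\rho_T\|^2/m\ge C_1-1$. Note that $|\rho(T)|\le2m$ and $\|V_T^T\rho_T\|\le2\sqrt m$.

**Cells.** The Steinitz lemma [16] says that vectors in the unit ball of a $D$-dimensional norm that sum to zero can be ordered so that every prefix sum has norm at most $D$. Apply it in the maximum norm to the vectors $(\rho_i,\rho_i^2,\|v_i\|^2/\omega)$, $i\in T$, after centring them. Cutting the order into consecutive cells $T_1,\dots,T_m$ of size $q$ gives
$$\rho(T_l)=O(1),\qquad\|\rho_{T_l}\|^2=\kappa^2+O(1),\qquad\|V_{T_l}\|_F^2=O(\omega).$$
Let $\rho^{(l)}$ and $V^{(l)}$ be the centred versions of $\rho_{T_l}$ and $V_{T_l}$. Then $\|\rho^{(l)}\|^2=\kappa^2+O(1)$. Centring within cells moves $\rho_T$ by $O(\sqrt m)$ in norm, so
$$\Big\|\sum_lV^{(l)T}\rho^{(l)}\Big\|=O(\sqrt m). \tag{6}$$

**Splitting the cells.** Like the super-bags of [1], each cell is now cut in two. Draw $\xi_l$ from Lemma 10 for $\rho^{(l)}$, and put $g_l=V^{(l)T}\xi_l$. Since $\mathbb E\|g_l\|^2=O(\omega)$, the event $\|g_l\|^2\le\sqrt\omega$ fails with probability $O(\sqrt\omega)$. Condition on it.

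By Cauchy–Schwarz, the conditioning changes $\mathbb E\langle w,g_l\rangle$ and $\mathbb E|\langle w,g_l\rangle|$ by $O(\omega^{1/4})\|V^{(l)}w\|$. Therefore
$$\tfrac1{400}\Gamma(V_{T_l})\preceq\mathbb Eg_lg_l^T\preceq5\,\Gamma(V_{T_l}).$$
Using (6) and $\sum_l\|V^{(l)}w\|\le\sqrt m\|w\|$, we also get
$$\Big\|\sum_l\mathbb Eg_l\Big\|=O(\kappa^{-1}+\omega^{1/4})\sqrt m .$$
Apply Lemma 9 to the vectors $(g_l,m^{-1/2})$, with $\beta=2\sqrt\omega$. It gives outcomes for which $\sum_lg_lg_l^T$ and $m^{-1/2}\sum_lg_l$ are within $O(\omega^{1/4})$ of their expectations.

These outcomes split each $T_l$ into halves $T_l^\pm$. Let $Z^\pm$ be the matrices of their sums. The rows of $Z^+-Z^-$ are the $g_l$, so
$$\Gamma(Z^+-Z^-)\succeq\tfrac1{400}\sum_l\Gamma(V_{T_l})-O(\kappa^{-2}+\omega^{1/4})I .$$
The between term of the cells is $\Gamma(Z^++Z^-)/q$. By (1) and the parallelogram law,
$$2\Gamma(Z^+)+2\Gamma(Z^-)\succeq\tfrac1{400}\Gamma(V_T)-O(\kappa^{-2}+\omega^{1/4})I. \tag{7}$$

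**Reassembly.** Glue $Z^+$ to $Z^-$, and the result to $V_S$, by Lemma 7(b). The resulting scatter is at least half of $\Gamma(Z^+)+\Gamma(Z^-)+\Gamma(V_S)$. For large $C_1$, (5) and (7) give the claimed lower bound.

Each bag consists of one positive half, one negative half and one row of $S$. Lemma 10 gives $\rho(T_l^\pm)=\pm\kappa/4+O(1)$, so every bag has $\rho$-sum $O(1)$. The marked rows lie in $S$, and hence in distinct bags. ∎

### 2.3 LLP, Bag-level loss

For bounded residuals, Proposition 11 alone gives excess loss $O(m)$. To reach $O(d)$, we make the remaining bag sums nearly orthogonal to the features. For this we reserve *counterweights*: groups whose residual sums are positive or negative on average, and whose feature sums nearly vanish on average.

> **Algorithm 1: Label-dependent bagging for LLP**
>
> **Input:** $X$, $y$ and the bag size $k$.
>
> **Steps:**
> 1. Mark the $d$ largest residuals. If the others have small total energy, return the bagging in (4).
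> 2. Reserve a set $F_+$ tilted towards positive residuals and a set $F_-$ tilted towards negative ones.
> 3. Form $m$ partial bags from the other instances by Proposition 11.
> 4. Choose the partial bags that will receive positive counterweights by Lemma 8.
> 5. Cut $F_\pm$ into counterweights by Theorem 5, and glue these to the partial bags.

*Proof (of Theorem 1).* By (4), it suffices to assume $r\neq0$ and prove the bound $O(\mathrm{top}_d(r))$. Scale the labels so that $\mathrm{top}_d(r)=d/4$. We must show that $\mathcal E(B)=O(d)$.

**Step 1.** Mark the $d$ largest entries of $|r|$, and let $e$ equal $r$ on them and $0$ elsewhere. Let $\rho$ be the centred version of $r-e$. Then
$$\|e\|\le\sqrt d,\qquad\|\rho\|_\infty\le1,\qquad\|U^T\rho\|=\|U^Te\|\le\sqrt d .$$
Let $K=\|\rho\|^2/m\le k$, and let $K_0$ be a constant that is large in terms of $L$ and $C_1$. If $K\le K_0$, then $\|r\|^2=O(m)$ and (4) finishes the proof. So assume $K>K_0$.

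**Step 2.** Since $K\le k$, there is an integer $j$ with $k-j$ odd and $3L\le jK/k\le3L+2$. It satisfies $1\le j\le k/2$. Let $m_+=\lceil m/2\rceil$, $m_-=\lfloor m/2\rfloor$ and $\pi_\pm=m_\pm/m\ge1/3$. Apply Lemma 8 to the weights
$$p_i^\pm=\frac jk\Big(\pi_\pm\pm\frac{\rho_i}3\Big),\qquad p_i^0=1-\frac jk .$$
Take $\mathcal V$ to be spanned by $\mathbf 1$, $\rho$, $(\rho_i^2)_i$ and the columns of $U$ and $\mathrm{diag}(\rho)U$. We obtain sets $F_\pm$ of sizes $jm_\pm$, and a set $F_0$ of size $(k-j)m$.

Exchange any marked rows in $F_\pm$ for unmarked rows of $F_0$. This alters only $O(d)$ further entries. Let $F=F_+\cup F_-$. The weights of $F$ and $F_0$ are constant, so
$$\begin{gathered}\|U^T\mathbf 1_{F_\pm}\|,\quad\|U^T\mathbf 1_{F_0}\|,\quad\|U_F^T\rho_F\|,\quad\|U_{F_0}^T\rho_{F_0}\|\ =\ O(\sqrt d),\\ \rho(F_0)=O(d),\qquad\|\rho_F\|^2=O(m),\qquad\rho(F_\pm)=\pm\frac{jK}{3k}\,m+O(d).\end{gathered} \tag{8}$$

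The set $F_\pm$ will be cut into $m_\pm$ counterweights. The average positive counterweight differs from the average negative one by $\mu$ in the features and by $\Delta$ in the residual, where
$$\mu=\frac{U^T\mathbf 1_{F_+}}{m_+}-\frac{U^T\mathbf 1_{F_-}}{m_-},\qquad\Delta=\frac{\rho(F_+)}{m_+}-\frac{\rho(F_-)}{m_-}.$$
By (8) and $1/\pi_++1/\pi_-\ge4$, we have $\|\mu\|=O(\sqrt d/m)$ and $3L\le\Delta=O(1)$.

**Step 3.** By (8), Proposition 11 applies to $U_{F_0}$ and $\rho_{F_0}$. Let $Z_0$ and $s_0$ be the centred feature sums and $\rho$-sums of the resulting partial bags. Then $\|s_0\|_\infty\le L$, and
$$\|Z_0w\|^2\ge c_0\big(\|U_{F_0}w\|^2-\tfrac12\|w\|^2\big)\qquad\text{for all }w. \tag{9}$$

**Step 4.** The vector $t=\pi_+\mathbf 1-s_0/\Delta$ lies in $[0,1]^m$ and has total $m_+$. Round it by Lemma 8 to a set $J$ of $m_+$ bags, with $\mathcal V$ spanned by $\mathbf 1$ and the columns of $Z_0$.

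Suppose for a moment that each bag in $J$ received the average positive counterweight, and each other bag the average negative one. With $h=\mathbf 1_J-\pi_+\mathbf 1$, the centred sums would be
$$Z_1=Z_0+h\mu^T,\qquad s_1=s_0+\Delta h=\Delta(\mathbf 1_J-t).$$
Here $\|h\mu^T\|=O(\omega)$ and $\|s_1\|=O(\sqrt m)$. By the choice of $J$,
$$|\langle Z_1w,s_1\rangle|=O(\sqrt d)\,(\|Z_0w\|+\|w\|). \tag{10}$$

**Step 5.** Let $W=[U,\rho]$. Apply Theorem 5 to $W_{F_\pm}$ to get $m_\pm$ groups of size $j$. By Lemma 7(b), glue the positive groups to the bags in $J$ and the negative groups to the others. This completes the bagging.

Apply (1) to the partition of the bags into $J$ and its complement. The between term for $AW$ equals the one for $[Z_1,s_1]$. Within each part, Theorem 5 and Lemma 7(b) apply. Hence
$$\Gamma(AW)\approx_{O(\omega)}G:=\Gamma([Z_1,s_1])+\Gamma(W_{F_+})+\Gamma(W_{F_-}).$$

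Let $G_{11}$, $G_{12}$ and $G_{22}$ be the feature, cross and residual blocks of $G$. By (8) and (9),
$$w^TG_{11}w\ge\tfrac12\|Z_0w\|^2+\|U_Fw\|^2-O(\omega^2)\|w\|^2\ge\tfrac14\|Z_0w\|^2+\tfrac{c_0}{10}\|w\|^2 .$$
By (8), the cross block of $\Gamma(W_{F_+})+\Gamma(W_{F_-})$ has norm $O(\sqrt d)$. With (10), this gives $|w^TG_{12}|=O(\sqrt{d\,w^TG_{11}w})$. Finally, $G_{22}=O(m)$.

Since $AW=[Z,A\rho]$ is centred and $\omega\sqrt m=\sqrt d$, (2) now yields
$$\|Zw\|^2\ge\tfrac{c_0}{20}\|w\|^2,\qquad|\langle Zw,A\rho\rangle|=O(\sqrt d)\|Zw\| .$$
The vector $Ar$ differs from $A\rho+Ae$ by a multiple of $\mathbf 1$. The marked rows are in distinct bags, so $\|Ae\|=\|e\|\le\sqrt d$. Thus $|\langle Zw,Ar\rangle|=O(\sqrt d)\|Zw\|$ as well.

For $w=(Z^TZ)^{-1}Z^TAr$, the left side equals $\|Zw\|^2$. So $\|Zw\|^2=O(d)$, and $\mathcal E(B)=\|w\|^2=O(d)$. ∎

### 2.4 Lower bounds

*Proof (of Theorem 2).* Let the columns of $X$ be $\mathbf 1$ and the indicators of $d-1$ *special* instances. There are $n'=n-d+1\ge m(k-1)$ ordinary instances. We may assume that the special instances are in distinct bags, since otherwise $\hat\theta_B$ is not unique. Then $\hat\theta_B$ fits these bags exactly. On ordinary instances it predicts the mean label $c$ of the other bags.

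(b) The prediction error at a special instance is the total noise in its bag, minus $k-1$ times the mean noise of the bags without special instances. These terms are independent, and the first has variance $k\sigma^2$. Summing over special instances proves the claim.

(a) Give label $1$ to a fraction $p$ of the ordinary instances, and label $0$ to all other instances. Since $(k-1)/n'\le1/2$, we can arrange that $(k-1)p\in[\frac14,\frac34]$. Least squares predicts $p$ on ordinary instances and $0$ on special ones. Hence $\mathrm{top}_d(r)\le d$ and $0<\|r\|^2\le n'p\le3m/2$.

At special instance $i$, the estimator $\hat\theta_B$ predicts $D_i=N_i-(k-1)c$, where the integer $N_i$ is the label sum of its bag. If $(k-1)|c-p|\le1/8$, then every $|D_i|\ge1/8$. Otherwise we use that the predictions and the labels have the same total, which gives $|\sum_iD_i|=n'|c-p|\ge m/8$. In both cases
$$\mathcal E(B)\ge\sum_iD_i^2\ge\frac{d-1}{64}\ge\frac d{128}.\qquad∎$$

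*Proof (of the lower bound in Theorem 5).* Take $W=[U,r/\|r\|]$ for the dataset in (a). Suppose that the spectrum of $\Gamma(AW)$ lies in $[\lambda,(1+\delta)\lambda]$, with $\lambda>0$. Its cross block then has norm at most $\delta\lambda/2$. By (3),
$$d/128\le\mathcal E(B)\le\delta^2\|r\|^2/4\le3\delta^2m/8 .$$
So $\delta^2\ge d/(48m)$. ∎

## 3 Conclusion

An aggregator that sees the labels can make the bag-level loss insensitive to the bag size, and we have determined the worst-case excess loss up to a constant factor. Our constants are large, and we have not tested the algorithm experimentally.

Several questions remain. We do not know whether Theorem 1 holds down to $m=d$, or whether the intercept can be dropped. For Gaussian noise outside the range of Theorem 4, for example with odd $k$, our bound may lose a logarithmic factor. It would also be useful to extend the result to generalized linear models.

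## A Missing proofs

Let $H$ be the projection onto $\mathrm{col}(X)$. Then $X(\hat\theta-\theta^*)=H\gamma$ and $r=\gamma-H\gamma$.

### A.1 Random noise and privacy

*Proof (of Corollary 3).* We have
$$n\,\mathrm{Risk}\le2\,\mathbb E\|H\gamma\|^2+2\,\mathbb E\mathcal E(B),\qquad\mathrm{top}_d(r)\le2\,\mathrm{top}_d(\gamma)+2\|H\gamma\|^2 .$$
For bounded noise, both $\mathrm{top}_d(\gamma)$ and $\mathbb E\|H\gamma\|^2$ are at most $db^2$. For Gaussian noise, use $\mathbb E\|r\|^2\le n\sigma^2$ and $\mathrm{top}_d(\gamma)\le du+\sum_i(\gamma_i^2-u)_+$, with $u=4\sigma^2\log(n/d)$. ∎

*Proof (of Corollary 6).* Let $R'=R\coth(\epsilon/2)$. As in [17], replace each $y_i$ independently by $\pm R'$, with probabilities $\frac12(1\pm y_i/R')$. This preserves its mean, and changing $y_i$ changes each probability by a factor of at most $e^\epsilon$. Run Theorem 1 on the new labels and release their bag means, which is post-processing. Corollary 3 applies with $b=2R'$. ∎

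### A.2 Gaussian noise

The idea is to pair each residual with a nearly opposite one, and then to bag the pairs. Take $\sigma=1$ and fix $\eta\in(0,1)$. Define $\theta_0$ by $X\theta_0=X\hat\theta-\sqrt\eta\,H\gamma$. Then $\mathbb E\|X(\theta_0-\hat\theta)\|^2=\eta d$, and
$$\rho=y-X\theta_0\sim\mathcal N\big(0,\,I-(1-\eta)H\big).$$

Let $b=\Lambda d$, for a large integer $\Lambda$ depending on $\eta$. Sort the instances by $\rho$. Cut the upper half into consecutive blocks with sizes in $[b,2b]$, and cut the lower half into mirror-image blocks. A *pairing* matches each block bijectively with its mirror. Let $\psi$ be its vector of pair sums of $\rho$.

**Lemma 12.** *Under the hypotheses of Theorem 4, $\mathbb E\max\|\psi\|^2=o(d)$, where the maximum is over all pairings.*

*Proof.* For $x\ge0$, let $N_\pm(x)=\#\{i:\pm\rho_i>x\}$, and let $\nu(x)$ be their common mean. The correlation matrix of $\rho$ is at most $I/\eta$. By the Schur product theorem, so are all its entrywise powers. Expanding the indicators in Hermite polynomials therefore gives $\operatorname{Var}N_\pm(x)\le\nu(x)/\eta$. Each $\rho_i$ has variance at most $1$, so the Gaussian hazard rate bound gives
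$$-\nu'(x)\ge h(x)\nu(x),\qquad h(x)=\max\{x,\tfrac12\}. \tag{11}$$

By symmetry it suffices to bound the positive pair sums. Consider a pair with $\rho_i\ge\rho_{i'}$ and positive sum. At least half of the interval $[-\rho_{i'},\rho_i]$ lies in $[0,\infty)$. Hence
$$\|\psi_+\|^2\le8\int_0^\infty\!\!\int_0^\infty n(x,t)\,dt\,dx,$$
where $n(x,t)$ counts the pairs with $-\rho_{i'}\le x$ and $\rho_i>x+t$. The rank of $i$ from the top and the rank of $i'$ from the bottom differ by at most $2b$. So every pairing satisfies
$$n(x,t)\le\bar n(x,t):=\min\big\{N_+(x+t),\ (N_+(x+t)-N_-(x)+2b)_+\big\}.$$

Fix $x$, and write $\nu=\nu(x)$, $u=h(x)t$ and $v^2=4b^2+4\nu/\eta$. The second expression in the minimum is $(Y-D)_+$, where $\mathbb EY^2\le v^2$ and $D=\nu-\nu(x+t)\ge\nu(1-e^{-u})$ by (11). Since $(Y-D)_+\le\min\{|Y|,Y^2/(4D)\}$,
$$\mathbb E\bar n(x,t)\le\min\Big\{\nu e^{-u},\ v,\ \frac{v^2}{\nu\min\{u,1\}}\Big\}.$$

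If $\nu\le v$, the integral over $u$ is at most $\nu$, and $\nu\le\max\{3b,8/\eta\}$. If $\nu>v$, splitting the integral at $v/\nu$, $1$ and $1+2\log(\nu/v)$ bounds it by $3(v^2/\nu)\log(e\nu/v)$. As $b\ge\log n$, in both cases the integral is
$$O\big(b\,\phi(\nu/b)+\eta^{-1}\min\{\nu,\log n\}\big),\qquad\phi(z)=\min\{z,z^{-1/2}\}.$$

Now integrate over $x$, using $dt=du/h$ and $dx\le|d\nu|/(h\nu)$. The second term contributes $O(\eta^{-1}\log^2n)=o(d)$. The first contributes
$$O(b)\int_0^{n/(2b)}\frac{\phi(z)}{z\,h^2}\,dz,$$
where $h$ is evaluated at the point $x$ with $\nu(x)=zb$. At least $n-2d$ coordinates of $\rho$ have variance at least $1/2$, and $b=o(n)$. So this point tends to infinity for each fixed $z$. Since $\phi(z)/z$ is integrable, dominated convergence shows that the contribution is $o(b)=o(d)$. ∎

*Proof (of Theorem 4).* Let $Q$ be the projection onto the vectors that are constant on blocks. We first show that
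$$\mathbb P\big[\|QU\|>\tfrac12\big]\le e^{-d}. \tag{12}$$
We use the following concentration inequality [18, Theorem 3.1]. A convex $1$-Lipschitz function of a uniformly permuted vector in $[-s,s]^n$ deviates from its mean by more than $t$ with probability at most $2e^{-ct^2/s^2}$, for an absolute $c>0$.

Suppose first that $\rho$ were standard Gaussian, so that the blocks form a uniformly random partition. Fix a unit vector $a\in\mathrm{col}(U)$. By the formula following (1), $\mathbb E\|Qa\|^2\le1/b$. Write $a=a'+a''$, where $a'$ holds the entries larger than $20/\sqrt b$ in absolute value. There are at most $b/400$ of these, so $\|Qa'\|\le1/20$ always. Hence $\mathbb E\|Qa''\|\le1/10$, and concentration gives $\mathbb P[\|Qa\|>1/4]\le2e^{-c'b}$.

A $\frac12$-net of the unit sphere of $\mathrm{col}(U)$ can be chosen with at most $5^d$ points. The true density of $\rho$ is at most $\eta^{-d/2}$ times the standard one. So the probability in (12) is at most $2(5/\sqrt\eta)^de^{-c'\Lambda d}$, which is at most $e^{-d}$ for large $\Lambda$.

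When $\|QU\|\le1/2$, glue each block to its mirror by Lemma 7(b), applied to the rows of $U$. By (1), the feature sums $V$ of the pairs satisfy
$$\Gamma(V)\succeq\tfrac12U^T(I-Q)U\succeq\tfrac38I .$$
Apply Theorem 5 to $[V,\psi]$, with $k/2$ pairs in each bag. Then $Z^TZ\succeq I/4$ and $\Gamma(A\rho)\le2\|\psi\|^2$. By (3),
$$\|X(\hat\theta_B-\theta_0)\|^2\le n\bar\rho^2+8\|\psi\|^2,\qquad\text{where }\mathbb E\,n\bar\rho^2=\eta .$$

When $\|QU\|>1/2$, use (4). By (12) and Cauchy–Schwarz, this event contributes $O(ne^{-d/2})=o(1)$ to the expected excess loss. With Lemma 12 we obtain
$$\mathbb E\min_B\mathcal E(B)\le2\eta d+o(d).$$
Since $\eta$ was arbitrary, $\mathbb E\min_B\mathcal E(B)=o(d)$. The minimizing bagging depends only on $X$ and $y$. As $\mathbb E\|H\gamma\|^2=d$, the triangle inequality in $L^2$ completes the proof. ∎

### A.3 Running time

The vertex in Lemma 8, the ordering of [16] and the walk in Lemma 10 are computed by linear algebra. The random splits in Theorem 5 succeed with constant probability and can be checked.

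In Lemma 9 we obtain the lists by sampling. Their total second moment has expected squared Frobenius error at most $m\beta^2/2^J$, so polynomial length suffices with constant probability. The signs are found by the algorithm of Ezeunala and Jiang [19, Theorem 1.1], applied to rational approximations. It achieves the bound of [13] in polynomial time, with $13$ in place of $4$. We can check the final value of $\mathcal E(B)$ and repeat if necessary.

It remains to implement Lemma 7, which we do in the manner of Cohen [20]. Fix the values of $\Pi$ one at a time, and track the conditional expectation of $\det(xI-M_1-\Pi M_2\Pi^T)$. Any law for the next value, followed by a uniform permutation of the rest, is a product of independent random swaps. By [11, Theorem 3.3], every such mixture of the candidate polynomials is real-rooted. The candidates therefore have a common interlacing, and one of them does not increase the largest root. The bound of [11] controls the point at which the Cauchy transform equals $w=1/2$, so the initial largest root is at most $-2/(N-1)$. It thus suffices to compare roots to accuracy $N^{-2}$.

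To compute the polynomials, we need $\mathbb E\det(P_1+\Pi P_2\Pi^T)$, where $\Pi$ permutes $q+1$ coordinates uniformly. Let $E_1$ be the $q$-dimensional space of centred vectors on these coordinates, and let $E_0=E_1^\perp$. The exterior powers of $E_1$ are pairwise inequivalent irreducible representations of the symmetric group. By Schur orthogonality, distinct minors of $\Pi|_{E_1}$ in an orthonormal basis are orthogonal random variables, and a minor of order $j$ has second moment $\binom qj^{-1}$. Expanding in minors gives
$$\mathbb E\det(P_1+\Pi P_2\Pi^T)=\sum_{j=0}^q\binom qj^{-1}[\alpha^j\beta^{q-j}]\,\det\mathcal M(\alpha,\beta).$$
Here $\mathcal M$ acts on $E_1\oplus E_0\oplus E_1$. It is the sum of $P_1+\alpha I_{E_1}$, placed on the first two summands, and $P_2+\beta I_{E_1}$, placed on the last two. The coefficients are found by interpolation in polynomial time. ∎
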